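# LOCAL POLYNOMIAL REGRESSION WITH ABSOLUTELY REGULAR ERRORS: THE EXACT MIXING THRESHOLD FOR DERIVATIVES AND INCREMENTS

Claude

*Autonomous unpublished manuscript*

*Key Words:* nonparametric estimators; local polynomial fitting; absolute regularity; minimax rate; robust estimation.

## ABSTRACT

We consider fixed design regression with a Hölder regression function $m$ and strictly stationary errors of unknown law. The errors have a bounded moment of some positive order, and their $\beta$-mixing coefficients are bounded by a given nonincreasing sequence $a(k)$. We prove that derivatives and increments of $m$ at interior points can be estimated at the independent-error rate, in probability and uniformly over this model, if and only if
$$\sum_{k\ge2}\frac{a(k)}{k\sqrt{\log k}}<\infty .$$
When $a(k)\asymp(\log k)^{-\nu}$ with $0<\nu<1/2$, the logarithm of the factor lost has exact order $(\log n)^{1/2-\nu}$. When the series converges, a penalized local polynomial estimator of degree $p$ is asymptotically normal, with bias and variance of the classical form, apart from a constant shift in the level of $m$. This last result needs $p+1$ continuous derivatives, joint densities for the errors and a large enough penalty constant, but no moments.

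## 1. INTRODUCTION

Under short-range dependence, serial correlation changes the variance of a kernel smoother but not its rate of convergence. Hart (1991) showed this for the Gasser–Müller estimator. Francisco-Fernández and Vilar-Fernández (2001) showed it for local polynomial estimators of a regression function and its derivatives. They proved asymptotic normality under conditions that include $2+\delta$ moments and $\sum\alpha(k)^{\delta/(2+\delta)}<\infty$. Long memory, on the other hand, slows the rate (Hall and Hart, 1990). Opsomer, Wang and Yang (2001) survey the area. Here we ask exactly how slowly the errors may mix before the independent-error rate is lost for every estimator.

For linear statistics, summability of the mixing coefficients cannot in general be dropped, even with bounded errors (Davydov, 1973; Doukhan, Massart and Rio, 1994). Logarithmic rates suffice under $\rho$-mixing with finite variance (Ibragimov, 1975; Peligrad and Utev, 1997), but that condition bounds correlations directly and does not follow from absolute regularity. Robust estimators for dependent data go back at least to Gastwirth and Rubin (1975). The recent median-of-means bounds of Lovas and Tukora (2026) involve the partial sums of the mixing coefficients. Closest in aim is Deb and Mukherjee (2024), who obtain independent-data rates under polynomial, nonsummable $\beta$-mixing when the function class is sufficiently complex. We know of no earlier necessary and sufficient condition on the $\beta$-mixing rate for the present problem.

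We observe
$$Y_t=m(x_t)+\varepsilon_t,\qquad \int_0^{x_t}f(u)\,du=\frac{t-1}{n-1},\qquad 1\le t\le n,$$
where $f$ is a positive continuous density on $[0,1]$ and $\{\varepsilon_t\}$ is strictly stationary. The coefficient of absolute regularity $\beta(k)$ (Volkonskii and Rozanov, 1959) is the total variation distance between the joint law of $\{\varepsilon_t\}_{t\le0}$ and $\{\varepsilon_t\}_{t\ge k}$ and the product of their laws.

The critical decay turns out to be about $(\log k)^{-1/2}$. To see why, sum the observations along a binary tree and clip the sum at each level. The normalized variance changes at each level by a covariance between nearby blocks. A level-by-level bound on $J$ such changes has order at least $J\beta$. However, one cut of the time axis separates past from future at all levels at once. We use this to bound the total by $C\beta\sqrt J$, and Gaussian errors show that this order is sharp.

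Several ingredients are borrowed. Clipping is due to Huber (1964), and its link with an $\ell_1$ penalty on shifts is well known (She and Owen, 2011). Recursive robust aggregation appears in Rousseeuw and Bassett (1990), and iterated majority voting in von Neumann (1956). The doubling recursion for variances follows Ibragimov (1975). The covering step in Lemma 1 is a standard one (see Frazier and Jawerth, 1990).

Section 2 defines the estimator and states the main results. Section 3 treats variance estimation, Section 4 gives two examples, and Section 5 contains the proofs.

## 2. THE ESTIMATOR AND ITS ASYMPTOTIC PROPERTIES

### 2.1. The estimator.

A *block of level* $k$ is a set $I=\{(i-1)2^k+1,\dots,i2^k\}$, and $I+d$ denotes its translate by $d2^k$. Fix $0<\nu\le1/2$. A *scale sequence* consists of positive numbers with $A_{k+1}/A_k\in\{1,5/4\}$. It defines the thresholds
$$\lambda_k=A_k\tau_k2^{k/2},\qquad \tau_k=(k+1)^{\nu/20}.$$
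For a sequence $y$, put $W(\{t\};y)=y_t$. For $I$ of level $k$, with halves $I'$ and $I''$ when $k\ge1$, define recursively
$$W(I;y)=S(I';y)+S(I'';y),\qquad S(I;y)=\max\{-\lambda_k,\min(W(I;y),\lambda_k)\}.\tag{1}$$
The block is *unsafe* if $|W(I;y)|>\lambda_k/2$.

These clipped sums are the scores of a convex criterion. Take $\nu=1/2$ and $A_k\equiv A$. For a block $B$, let
$$\mathcal H_B(y)=\min_{\{\gamma_I\}}\Big\{\frac12\sum_{t\in B}\Big(y_t-\sum_{I\ni t}\gamma_I\Big)^2+\sum_I\lambda_{\mathrm{level}(I)}|\gamma_I|\Big\},$$
where $I$ runs over the blocks contained in $B$.

Given $x\in(0,1)$, a kernel $K$ and a bandwidth $h$, let $N$ be the largest integer with $N^{1/4}2^N\le nh$. Put $u_B=(x_{\max B}-x)/h$. The estimator $\hat P$ is any minimizer, over polynomials of degree at most $p$, of
$$\Psi(P)=\sum_{B\text{ of level }N}K(u_B)\,\mathcal H_B(Y-P),\tag{2}$$
where $Y-P$ is the sequence $Y_t-P(x_t)$. Thus (2) is a local polynomial fit in which every dyadic block may shift its level, at a price. We estimate $m^{(j)}(x)$ by $\hat P^{(j)}(x)$.

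### 2.2. The minimax rate.

We use the following assumptions.

**A.1.** For given $s,L>0$ and $p=\lceil s\rceil-1$, we have $|m^{(p)}(u)-m^{(p)}(v)|\le L|u-v|^{s-p}$ on $[0,1]$.

**A.2.** $\beta(k)\le a(k)$ for $k\ge1$, where $a$ is a given nonincreasing sequence in $[0,1]$.

**A.3.** $E|\varepsilon_1|^\delta\le1$ for a given $\delta>0$.

Write
$$\Lambda_n=\sum_{k=2}^n\frac{a(k)}{k\sqrt{\log k}},\qquad \beta_J=\max\{1/J,\,2a(2^{J/2})\},$$
where $J$ always denotes a power of two. For $I$ of level $k$, let
$$\mu_k(\theta)=2^{-k/2}E\,S(I;\varepsilon-\theta),\qquad v_k(\theta)=2^{-k}\,\mathrm{Var}\,S(I;\varepsilon-\theta).$$
Let $\pi_{k,l}(\theta)$ be the expected proportion of a block of level $l$ that is covered by blocks of levels $k,\dots,l$ which are unsafe for $\varepsilon-\theta$.

**PROPOSITION 1.** Assume A2. Let $J$ exceed a constant depending on $\nu$, and suppose $\beta_J\le J^{-\nu}$ and $J\le N\le2J$. Fix a scale sequence and $\theta$ such that $|\mu_k|\le A_k$ and $v_k\le A_k^2$ for $k<N$. Then, with $C$ depending only on $\nu$,
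$$\pi_{J,N}\le C\beta_J,\qquad v_{k+1}\le v_k+A_k^2J^{-\nu/2}\quad(J\le k<N).\tag{3}$$
Moreover, there are numbers $e_i\ge0$ such that, for $J\le k\le l\le N$,
$$|v_l-v_k|\le A_l^2\Big(\sum_{i=k}^{l-1}e_i+J^{-\nu/2}\Big),\qquad \sum_{i=J}^{N-1}e_i\le C\beta_J\sqrt J.\tag{4}$$

**PROPOSITION 2.** Assume A2 with $a(k)=o((\log k)^{-\nu})$, and let $0<\epsilon<1/2$. There are $A^*$ and $C$ with the following property. For each $A\ge A^*$ there exist a number $b$ and a scale sequence with $A_0=A$ such that, for all $k$,
$$|\mu_k(b)|\le A_k,\qquad v_k(b)\le A_k^2,\qquad \pi_{0,k}(b)\le\epsilon,\qquad \log(A_k/A)\le C(1+\Lambda_{2^k}).$$
If $\Lambda_\infty<\infty$, then $A_k\equiv A$. If $\{\varepsilon_t\}$ and $\{-\varepsilon_t\}$ have the same law, then $b=0$. Under A3, $A^*$ and $C$ depend only on $a,\nu,\delta,\epsilon$.

Fix distinct $x,x'\in(0,1)$. The quantities to be estimated are
$$\vartheta_0=m(x)-m(x'),\qquad \vartheta_j=m^{(j)}(x),\quad 1\le j\le p.$$
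Let $\mathcal R_{n,j}$ be the infimum of those $z$ for which some estimator satisfies $\mathbb P(|\hat\vartheta_j-\vartheta_j|>z)\le1/4$ under every regression function and error law obeying A1–A3. With independent Gaussian errors, the optimal rate is $n^{-\gamma_j}$, where $\gamma_j=(s-j)/(2s+1)$.

**THEOREM 1.** For $0\le j\le p$ and all large $n$, the following hold with positive constants that do not depend on $n$.

(i) For every $a$, $\ \mathcal R_{n,j}\ge c\,e^{c\Lambda_n}n^{-\gamma_j}$.

(ii) If $\Lambda_\infty<\infty$, then $\mathcal R_{n,j}\le Cn^{-\gamma_j}$.

(iii) If $a(k)=O((\log k)^{-\nu'})$ for some $\nu'>0$, then $\mathcal R_{n,j}\le C(\log\log n)^Ce^{C\Lambda_n}n^{-\gamma_j}$.

The upper bounds are attained by local polynomial fits built from (1). They use $a,s,L,\delta$, but not the error law.

**COROLLARY 1.** $\mathcal R_{n,j}=O(n^{-\gamma_j})$ if and only if $\Lambda_\infty<\infty$. If $a(k)\asymp(\log k)^{-\nu'}$, the independent-error rate therefore holds exactly when $\nu'>1/2$, and otherwise
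$$\log\big(n^{\gamma_j}\mathcal R_{n,j}\big)\asymp\begin{cases}\log\log n,&\nu'=1/2,\\(\log n)^{1/2-\nu'},&0<\nu'<1/2.\end{cases}$$

The equivalence covers every nonincreasing $a$. We do not determine the size of the loss when $a$ is not bounded by any negative power of $\log k$.

### 2.3. Asymptotic normality.

For the estimator (2), we replace A1–A3 by the following assumptions.

**A.4.** $K$ is a symmetric Lipschitz density supported on $[-1,1]$.

**A.5.** $m^{(p+1)}$ is continuous, $nh\to\infty$ and $nh^{2p+3}=O(1)$.

**A.6.** $\sum_{k\ge2}\beta(k)/(k\sqrt{\log k})<\infty$, and the finite-dimensional laws of $\{\varepsilon_t\}$ have densities.

Put $\mathbf p(u)=(1,u,\dots,u^p)^t$, $\ \mathbf S=\int\mathbf p\mathbf p^tK$, $\ \tilde{\mathbf S}=\int\mathbf p\mathbf p^tK^2$ and $\mathbf d=\int u^{p+1}\mathbf p(u)K(u)\,du$.

**THEOREM 2.** Assume A4–A6. For every sufficiently large $A$ there are $b\in\mathbb R$ and $c_A\ge0$, depending only on $A$ and the error law, such that
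$$\sqrt{nh}\Big[\Delta_n-\frac{m^{(p+1)}(x)}{(p+1)!}h^{p+1}\mathbf S^{-1}\mathbf d\Big]\xrightarrow{\mathcal L}N_{p+1}\Big(0,\frac{c_A}{f(x)}\mathbf S^{-1}\tilde{\mathbf S}\mathbf S^{-1}\Big).$$
Here $\Delta_n$ has components $h^j(\hat P-m-b)^{(j)}(x)/j!$, for $0\le j\le p$. If $\{\varepsilon_t\}$ and $\{-\varepsilon_t\}$ have the same law, then $b=0$.

The constant $b$ does not affect the derivatives. The limit is that of Theorem 2 of Francisco-Fernández and Vilar-Fernández (2001), with $c_A$ in place of the long-run variance, which need not exist here.

## 3. ESTIMATION OF THE VARIANCE

Let $\hat\varepsilon=Y-\hat P$. Over the blocks of level $N$ with $|u_B|\le1$, let $\hat v$ and $\hat\kappa$ be the respective averages of
$$2^{-N}S(B;\hat\varepsilon)^2\qquad\text{and}\qquad 2^{-N/2}\{S(B;\hat\varepsilon+2^{-N/2})-S(B;\hat\varepsilon)\}.$$

**COROLLARY 2.** Under the assumptions of Theorem 2, $\hat v/\hat\kappa^2\to c_A$ in probability.

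If $c_A>0$ and $nh^{2p+3}\to0$, this gives asymptotic confidence intervals for the derivatives. It also supplies the variance constant in the usual plug-in bandwidth formula. We do not analyze data-driven choices of $h$ or $A$.

## 4. EXAMPLES

### 4.1. The level of $m$, and least squares.

Let $a(k)\asymp(\log k)^{-\nu'}$ and $\ell=\lfloor na(n)\rfloor$. Take independent Bernoulli variables with mean $1/(8n)$, and let $\zeta_t$ be the maximum of those indexed by $t-\ell+1,\dots,t$. The coefficients $\beta(k)$ of $\zeta$ are at most $\ell/(4n)$ and vanish for $k\ge\ell$. Hence the bounded, centered errors $\zeta_t-E\zeta_t$ satisfy A2.

With $m\equiv E\zeta_t\asymp a(n)$, all observations vanish with probability at least $3/4$. They also vanish when $m$ and the errors are zero. So $m(x)$ itself cannot be estimated faster than $a(n)$, which is why Theorem 1 concerns increments and derivatives.

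Now use $nh$ in place of $n$, where $h\to0$ and $nh\to\infty$. With probabilities bounded away from zero, the smoothing window contains no run of ones, or exactly one in a prescribed part of the window. Such a run moves the least squares estimate of $m^{(j)}(x)$ by an amount of order $h^{-j}a(nh)$. Ordinary local polynomial fitting therefore has no uniform polynomial rate over this class, even for $\nu'>1/2$.

### 4.2. Other mixing coefficients.

The Gaussian sequence with spectral density $\exp\{\sum_{k\ge2}\cos(k\omega)/(k\log k)\}$ has $\alpha(k)\le\rho(k)=O(1/\log k)$ (Ibragimov and Rozanov, 1978, Chapter V). This density is bounded away from zero and tends to infinity at the origin. The argument leading to (12) below then excludes the rate $n^{-\gamma_j}$. Thus $\beta$ cannot be replaced by $\alpha$ or $\rho$ in Corollary 1.

## 5. PROOFS

In Lemmas 1 and 2, $J$ is large and $\beta_J\le J^{-\nu}$. The sequence $\{\eta_t\}$ is stationary, with mixing coefficient at most $\beta_J$ at lag $2^{J/2}$. Suppose that a statistic bounded by $D$ depends only on the observations on the two sides of a gap of length $2^{J/2}$. Making the two sides independent changes its mean by at most $2D\beta_J$. We call this *decoupling*.

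Let $t^*$ be uniform on $\{1,\dots,2^{4J}\}$ and independent of $\eta$. Let $I_k$ be the block of level $k$ containing $t^*$, and let $\mathcal G_k=\sigma(\eta,I_k)$. These $\sigma$-fields decrease in $k$, and conditioning on $\mathcal G_k$ means averaging over $t^*\in I_k$.

**LEMMA 1.** Fix integers $q,d\ge1$. Suppose that each block of level $k\in[J/2,3J]$ is *marked* on an event of probability at most $\pi$, determined by the observations in that block. Call a block of level $k+d$ *crowded* if at least $2q$ of its sub-blocks of level $k$ are marked. Then
$$\mathbb P(t^*\text{ lies in a crowded block})\le C_{q,d}(\beta_J+J\pi^q).$$

*Proof.* A crowded block has marked sub-blocks at $q$ pairwise nonadjacent positions $j_1<\dots<j_q$. There are at most $2^{dq}$ choices of positions, so we fix one. Let $F_l(I)$ indicate that positions $j_1,\dots,j_l$ of $I$ are marked. For $y>0$, put
$$\Phi_l(y)=E\min\Big\{1,\ y\sum_IF_l(I)1_I(t^*)\Big\}.$$
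We must bound $\Phi_q(1)$. Clearly $\Phi_1(y)\le3Jy\pi$.

For $l\ge2$, let $G(I)$ be the sub-block of $I$ at position $j_l-1$. Given $\eta$, let
$$\Omega=\Big\{t:\ y\sum_IF_l(I)1_{G(I)}(t)>1\Big\}.$$
Let $\tilde\Omega$ be the union of the blocks in which $\Omega$ has density greater than $2^{-d-1}$. The maximal such blocks are disjoint, so $|\tilde\Omega|\le2^{d+1}|\Omega|$. If $I\not\subset\tilde\Omega$, then $|I|\le2^{d+1}|G(I)\setminus\Omega|$. Summing separately over $\tilde\Omega$ and its complement gives
$$\Phi_l(y)\le2^{d+1}E\min\Big\{1,\ y\sum_IF_l(I)1_{G(I)}(t^*)\Big\}.$$

Now fix $t^*$. For every $I$ with $t^*\in G(I)$, the variable $F_{l-1}(I)$ is determined to the left of $I_{J/2}$, and the mark at position $j_l$ is determined to its right. One decoupling, followed by Jensen's inequality for the observations on the right, yields
$$\Phi_l(y)\le2^{d+1}\{2\beta_J+\Phi_{l-1}(\pi y)\}.$$
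Iterating proves the lemma. ∎

The next lemma is a law of large numbers that holds at all levels at once, outside an event of probability $O(\beta_J)$.

**LEMMA 2.** For $J\le k\le2J$ and $I$ of level $k$, let $\varphi_k(I)\in[-1,1]$ be a function of the observations in $I-1,\dots,I+2$. The function may depend on $k$ and on whether $I$ is a left or a right half. Then there are an integer $r\asymp\log^2J$, constants $c_k\in[-1,1]$ and $\mathcal G_{k+r}$-measurable indicators $g_k$, nondecreasing in $k$, such that
$$\mathbb P(g_J=0)\le C\beta_J,\qquad \sum_kE\Big[g_k\,\big|E(\varphi_k(I_k)\mid\mathcal G_{k+r})-c_k\big|\Big]\le Cr\beta_J .$$
The constants in these bounds depend only on $\nu$.

*Proof.* Take $q=\lceil4/\nu\rceil$ and a fixed $d$ with $2^d\ge16q$. Put $\ell=\lceil2\log_2J\rceil$, $k_i=k+(i+1)(\ell+d)$ and $r=(\ell+1)(\ell+d)$.

For $B$ of level $k_0$, let $T_{k,0}(B)$ be the average of $\varphi_k$ over $B$, with the three boundary terms replaced by zero. For $i<\ell$ and $B$ of level $k_{i+1}$, let $T_{k,i+1}(B)$ be the average of $T_{k,i}$ over $B$, projected onto
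$$[ET_{k,i}-2^{-i-1},\ ET_{k,i}+2^{-i-1}].$$
Thus $T_{k,i}$ ranges in an interval of length $2^{1-i}$.

Mark a block if, for some pair $(k,i)$, its level is $k_i+\ell$ and the average of $T_{k,i}$ over it differs from $ET_{k,i}$ by more than $2^{-i-2}$. By decoupling and Chebyshev's inequality, each pair contributes probability at most $C(2^{-\ell}+\beta_J)$. Hence we may take $\pi=C\ell\beta_J\le J^{-\nu/2}$. By Lemma 1, $t^*$ lies in a crowded block with probability at most $C\beta_J$.

On a block of level $k_{i+1}$ that is not crowded, the average of $T_{k,i}$ is within $2^{-i-2}+2q2^{-d}2^{1-i}\le2^{-i-1}$ of its mean. The projection then has no effect. With $c_k=ET_{k,\ell-1}$, it follows that
$$\big|E(\varphi_k(I_k)\mid\mathcal G_{k+r})-c_k\big|\le4J^{-2}+\sum_{i=1}^{\ell}2^{2-i}\,\mathbb P(I_{k_i}\text{ is crowded}\mid\mathcal G_{k+r}).$$

Let $g_k$ indicate that no $I_l$ with $l\ge k+r$ is crowded. Suppose that $g_k=1$ and $I_{k_i}$ is crowded. Then the highest crowded block containing $t^*$ has level in $(k,k+r)$, which is possible for at most $r$ values of $k$. Multiplying the last display by $g_k$, summing over $k$ and taking expectations gives the result. ∎

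### PROOF OF PROPOSITION 1.

Put $\tau=J^{\nu/20}$.

*Step 1: proof of (3).* Take $q=\lceil40/\nu\rceil$ and a fixed $d$ with $2^{d/2}\ge8q$. Mark a block $I$ of level $k\in[J-d,N-d]$ if $|S(I)|>\lambda_k\tau_k^{-1/2}$. By Chebyshev's inequality, this has probability at most $2/\tau_k$. If $B$ has level $k+d$ and is not crowded, then
$$|W(B)|\le(2q+2^d\tau_k^{-1/2})\lambda_k\le\lambda_{k+d}/2 .$$
Lemma 1 therefore gives $\pi_{J,N}\le C\beta_J$.

Let $\varepsilon'$ be an independent copy of $\varepsilon$, and take $\eta=(\varepsilon,\varepsilon')$. Its mixing coefficients are at most $2a(k)$. For $I$ of level $k$, put
$$Z(I)=2^{-(k+1)/2}\{S(I;\varepsilon-\theta)-S(I;\varepsilon'-\theta)\}.$$
Then $EZ(I)=0$, $EZ(I)^2=v_k$ and $|Z(I)|\le CA_k\tau$.

In the recursion for $S(I)$, replace the last clipped sum of level $J/2$ by zero. This changes $S(I)$ by at most $\lambda_{J/2}$ and opens a gap before $I+1$. Decoupling gives
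$$|EZ(I)Z(I+1)|\le CA_k^2\tau^2\beta_J.\tag{5}$$
Clipping does not increase variance, so $v_{k+1}\le v_k+EZ(I)Z(I+1)$. This proves (3).

*Step 2: the variance increments.* Let $\chi_k$ indicate that $I_k$ is a right half. For $J\le k<N$, define
$$Z_k^-=\frac{Z(I_k-1)}{A_k},\qquad Z_k^+=\frac{Z(I_k+1)+\chi_kZ(I_k+2)}{A_k},\qquad \xi_k=2Z_k^-Z_k^+ .$$
Apply Lemma 2 to $\xi_k/(C\tau^2)$, taking $\varphi_k=0$ for $k\ge N$. In the rest of this proof, "unsafe" refers to either copy of the errors. Set $g_k$ to zero also when some $I_l$ with $k+r\le l\le N$ is unsafe. With $\bar\xi_k=E(\xi_k\mid\mathcal G_{k+r})$, we obtain constants $\rho_k=O(\tau^2)$ such that
$$\mathbb P(g_J=0)\le C\beta_J,\qquad \sum_kE\big[g_k|\bar\xi_k-\rho_k|\big]\le Cr\tau^2\beta_J.\tag{6}$$

Put $Q(I)=Z(I)^2+2Z(I)Z(I+1)$, $Q_k=Q(I_k)$ and $V_k=E[g_kQ_k]$. By (5) and (6),
$$|V_k-v_k|\le CA_k^2\tau^2\beta_J.$$

Let $B=I\cup(I+1)$ be a block of level $k+1$, and write $z_i=Z(I+i)$. If neither $B$ nor $B+1$ is unsafe, then
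$$Q(B)=\tfrac12\{Q(I)+Q(I+1)\}+z_0(z_2+z_3)+z_1z_3 .$$
The last two terms are the values of $A_k^2\xi_k/2$ at $I+1$ and at $I+2$. Averaging over $B\subset I_{k+1+r}$ gives
$$\big|E(Q_{k+1}-Q_k-A_k^2\xi_k\mid\mathcal G_{k+1+r})\big|\le CA_k^2\tau^2\big\{2^{-r}+\mathbb P(I_{k+1}\text{ is unsafe}\mid\mathcal G_{k+1+r})\big\}.$$
Now decompose
$$V_{k+1}-V_k=E[g_{k+1}(Q_{k+1}-Q_k-A_k^2\xi_k)]+E[(g_{k+1}-g_k)(Q_k+A_k^2\xi_k)]+A_k^2E[g_k\bar\xi_k].$$
As in Lemma 2, at most $r$ values of $k$ can have $g_{k+1}=1$ with $I_{k+1}$ unsafe. Also, $\sum_kE(g_{k+1}-g_k)\le C\beta_J$. Using (3) and (6), we get
$$|V_{k+1}-V_k|\le A_k^2(|\rho_k|+e_k'),\qquad \sum_ke_k'\le Cr\tau^2\beta_J=o(J^{-\nu/2}).$$
This is the first part of (4), with $e_k=|\rho_k|$. It remains to bound $\Sigma=\sum_k|\rho_k|$.

*Step 3: fluctuations across levels.* Choose $u_k\in[-1,1]$ with $u_k\rho_k\ge0$ and $\sum_ku_k\rho_k=\min(\Sigma,\sqrt J)$. Put
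$$X_k=\sum_{l=k}^{N-1}u_l\xi_l,\qquad \zeta_k=u_k(\xi_k-\bar\xi_k).$$
For fixed $t^*$, all the $Z_k^-$ are determined to the left of $I_J$, and all the $Z_k^+$ to its right. Decoupling gives $|E\xi_k|\le C\tau^2\beta_J$. Together with (6), this implies $E|\bar\xi_k|\le Cr\tau^2\beta_J$.

For fixed $t^*$ and $k\le l$, decoupling also gives
$$E\xi_k\xi_l=4E(Z_k^-Z_l^-)\,E(Z_k^+Z_l^+)+O(\tau^4\beta_J).$$
Both expectations on the right are bounded, because $v_k\le A_k^2$. The first is $O(\tau^2\beta_J)$ unless $I_k$ is one of the first two level-$k$ sub-blocks of $I_l$. That exception has probability at most $2^{1+k-l}$. Hence
$$|E\zeta_k\zeta_l|\le C2^{k-l}+Cr\tau^4\beta_J.$$
For $l\ge k+r$, conditioning on $\mathcal G_{k+r}$ gives $E\zeta_k\zeta_l=0$. Since $r^2\tau^4\beta_J\to0$, we conclude that $E(\sum_k\zeta_k)^2\le CJ$.

The sum $\sum_{l\ge k}\zeta_l$ is within $Cr\tau^2$ of the reverse martingale $E(\sum_l\zeta_l\mid\mathcal G_k)$. On $\{g_J=1\}$,
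$$|X_k|\le\Big|\sum_{l\ge k}\zeta_l\Big|+\sum_lg_l|\bar\xi_l-\rho_l|+\sqrt J.$$
Doob's inequality and (6) now give a constant $C_1$ such that
$$\mathbb P\big(g_J=1,\ \max_k|X_k|\le C_1\sqrt J\big)\ge1/2.\tag{7}$$

*Step 4: one decoupling for all levels.* Let $w_k$ indicate that $|X_l|\le C_1\sqrt J$ for all $l\ge k+r$. It is $\mathcal G_{k+r}$-measurable and nondecreasing in $k$. Put
$$X^*=\sum_kw_ku_k\xi_k,\qquad X^{**}=\sum_kg_kw_ku_k\xi_k .$$
Both are stopped versions of $X$, so both are bounded by $C_1\sqrt J+Cr\tau^2\le C\sqrt J$. They agree when $g_J=1$.

Fix $t^*$ and make the two sides of $I_J$ independent. Exchanging $\varepsilon$ and $\varepsilon'$ on the left then preserves the law. It changes the sign of every $\xi_k$ and leaves every $w_k$ unchanged. Thus $X^*$ has mean zero after decoupling. It follows that $|EX^*|\le C\beta_J\sqrt J$, and the same bound holds for $|EX^{**}|$ by (6).

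On the other hand, (6) and (7) give
$$EX^{**}=\sum_ku_kE[g_kw_k\bar\xi_k]\ge\tfrac12\min(\Sigma,\sqrt J)-Cr\tau^2\beta_J .$$
Since $\beta_J$ is small and $r\tau^2\le\sqrt J$, we obtain $\Sigma\le C\beta_J\sqrt J$. ∎

### PROOF OF PROPOSITION 2.

For $B$ of level $k$, let $D_B(\theta)$ be the proportion of points $t\in B$ such that $|W(I;\varepsilon-\theta)|<\lambda_{\mathrm{level}(I)}$ whenever $t\in I\subset B$. The chain rule for piecewise linear functions gives, for almost every $\theta$,
$$\frac{d}{d\theta}S(B;\varepsilon-\theta)=-2^kD_B(\theta).\tag{8}$$

By monotonicity, $a(2^{J/2})\sqrt J\le C(\Lambda_{2^{J/2}}-\Lambda_{2^{J/4}})$ for $J\ge4$. Hence
$$\sum_{4\le J\le k}\beta_J\sqrt J\le C(1+\Lambda_{2^k}).\tag{9}$$
Choose a large power of two $J_0$ such that, with the constant of Proposition 1,
$$\sum_{J\ge J_0}C\beta_J\le\epsilon/2,\qquad \sum_{J\ge J_0}J^{-\nu/2}\le0.01.$$
If $\Lambda_\infty<\infty$, require also that $\sum_{J\ge J_0}C\beta_J\sqrt J\le0.1$.

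*The first levels.* Put $A_k=A$ for $k\le J_0$, and let $\theta_0=A2^{-J_0/2}/4$. Suppose that $|\theta|\le\theta_0$ and that $|\varepsilon_t|\le\theta_0/4$ throughout a block of level $J_0$. Then each sub-block of level $k$ has $|W|\le\frac5{16}A2^{k/2}$, so none is unsafe. This condition on the errors has probability tending to one as $A\to\infty$, uniformly under A3. So for large $A$, $|\theta|\le\theta_0$ and $k\le J_0$,
$$\mu_k^2+v_k\le A^2/8,\qquad \pi_{0,J_0}\le\epsilon/2,\qquad \pm\mu_{J_0}(\mp\theta_0)\ge A/8 .$$

*The center.* Start from $\Theta_{J_0-1}=[-\theta_0,\theta_0]$. For $k\ge J_0$, define
$$\Theta_k=\{\theta\in\Theta_{k-1}:|\mu_k(\theta)|\le A_k/200\}.$$
These are compact intervals, since $\mu_k$ is continuous and monotone. If $\max_{\Theta_k}v_k>A_k^2/2$, put $A_{k+1}=5A_k/4$ and call $k$ a *raise*. Otherwise put $A_{k+1}=A_k$.

We claim that $v_k\le0.51A_k^2$ on $\Theta_k$, and that $\mu_k$ maps $\Theta_k$ onto $[-A_k/200,A_k/200]$. This holds for $k=J_0$. Suppose it holds up to $k$, where $J\le k<2J$. Proposition 1 then applies on $\Theta_k$ with $N=k+1$. By (3),
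$$v_{k+1}\le v_k+0.01A_k^2\le0.51A_{k+1}^2.$$
Only unsafe blocks are clipped, so (3) also gives
$$|\mu_{k+1}-\sqrt2\,\mu_k|\le CA_k\tau_k\beta_J\le A_k/2000.\tag{10}$$
Since $\sqrt2-5/4>1/10$, the claim holds for $k+1$.

Take $b\in\bigcap_k\Theta_k$. The first three assertions of the proposition follow. In the symmetric case $\mu_k(0)=0$ for all $k$, so we may take $b=0$.

*The number of raises.* On $\Theta_k$ we have $\pi_{0,k}\le1/2$, so (8) gives $-\mu_k'\ge2^{k/2}/2$. Thus $\Theta_k$ has length at most $2^{-k/2}A_k/50$. The function $\sqrt{v_k}$ is $2^{k/2}$-Lipschitz, so $v_k(b)\ge0.47A_k^2$ at every raise.

At consecutive raises $k<l$, it follows that
$$v_l(b)-v_k(b)\ge(0.47-0.51\cdot0.64)A_l^2\ge0.14A_l^2.$$
Applying (4) at $b$ on successive ranges $[J,2J]$ gives $\sum_{i=k}^{l-1}e_i\ge0.13$. By (4) and (9), there are at most $C(1+\Lambda_{2^k})$ raises before level $k$.

If $\Lambda_\infty<\infty$, a first raise $l$ would satisfy $0.47A^2\le v_l(b)\le(1/8+0.11)A^2$. So there are no raises in that case. ∎

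### PROOF OF THEOREM 1.

*Part (i).* Put $n_1=n^{s/(2s+1)}$, and let $i_n$ be the largest $i$ with $2^{2^{i+1}}\le n_1$. Put $a_i=a(2^{2^{i+1}})$ for $0\le i\le i_n$, and $a_{i_n+1}=0$. For these $i$, define
$$c_l=2^{-i/2}(a_i-a_{i+1})/16\quad(2^i\le l<2^{i+1}),\qquad F_l(z)=2^{-l}\sum_{k=1}^{2^l}z^k .$$
Let the errors be a Gaussian moving average with transfer function proportional to $G=\prod_l(1+c_lF_l)$.

To check A2, we use the strong Szegő theorem in the following form (see Ibragimov and Rozanov, 1978, Chapter IV). Suppose a real polynomial transfer function has no zeros in the closed unit disc, and its logarithm is $\sum_kd_kz^k$. Then the mutual information between past and future is $\frac12\sum_kkd_k^2$. Pinsker's inequality gives $\beta(1)\le\frac12(\sum_kkd_k^2)^{1/2}$.

On the unit circle, $\psi_l=\log(1+c_lF_l)$ satisfies $\|\psi_l\|_2\le2c_l2^{-l/2}$ and $\|\psi_l'\|_2\le2c_l2^{l/2}$. In the inner product $\sum_kkd_kd_k'$, the Cauchy–Schwarz inequality therefore gives
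$$|\langle\psi_l,\psi_{l'}\rangle|\le4c_lc_{l'}2^{-|l-l'|/2}.$$
So the moving average built from the factors with $l\ge l_0$ has $\beta(1)\le3(\sum_{l\ge l_0}c_l^2)^{1/2}$. The other factors form a filter of degree less than $2^{l_0}$. Hence, for $2^{l_0}\le k<2^{l_0+1}$,
$$\beta(k)\le3\Big(\sum_{l\ge l_0}c_l^2\Big)^{1/2}\le a(k).$$
The last step uses $(\sum_{l\ge2^i}c_l^2)^{1/2}\le a_i/16$.

Next, $|F_l(e^{i\omega})|\le\min\{1,\pi/(2^l|\omega|)\}$, and $\mathrm{Re}\,F_l(e^{i\omega})\ge1/2$ when $2^l|\omega|\le1$. Since $c_l\le1/16$, we have $c\le|G(e^{i\omega})|^2\le C|\omega|^{-1/2}$. A fixed rescaling therefore ensures A3. Summation by parts gives
$$\sum_lc_l\ge c\sum_{i\le i_n}2^{i/2}a_i\ge c\Lambda_n-C.$$
Thus the spectral density $g$ satisfies
$$g\ge c\ \text{ everywhere},\qquad g(\omega)\ge ce^{c\Lambda_n}\ \text{ for }|\omega|\le1/n_1.\tag{11}$$

Compare $m=0$ with $m=h^s\phi((\cdot-x)/h)$. Here $\phi$ is smooth and compactly supported, is small enough for A1, and has $\phi^{(j)}(0)\ne0$. Let $y_t=m(x_t)$ under the alternative. Then
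$$\sum_ty_t^2\le Cnh^{2s+1},\qquad \sum_t(y_{t+1}-y_t)^2\le Cnh^{2s+1}(nh)^{-2}.$$
Let $\Gamma$ be the covariance matrix of the errors. The Cauchy–Schwarz inequality, Parseval's identity and (11) give
$$y^t\Gamma^{-1}y\le C\int_{-\pi}^{\pi}\frac{|\sum_ty_te^{it\omega}|^2}{g(\omega)}\,d\omega\le Cnh^{2s+1}\Big\{e^{-c\Lambda_n}+\Big(\frac{n_1}{nh}\Big)^2\Big\}.\tag{12}$$
Take $h=c'(e^{c\Lambda_n}/n)^{1/(2s+1)}$ with $c'$ small. Since $\Lambda_n=O(\sqrt{\log n})$, the second term is negligible. The two laws are then within $1/4$ in total variation, so every test has an error probability of at least $3/8$. Their values of $\vartheta_j$ differ by $|\phi^{(j)}(0)|h^{s-j}$. This proves (i).

*A location statistic.* For $B$ of level $N$, put
$$T(B;y)=\sup\{\theta:S(B;y-\theta)>0\}.$$
It is nondecreasing in each $y_t$, and $T(B;y+\theta)=T(B;y)+\theta$.

Take the scale sequence and $b$ from Proposition 2. The numbers $2^{-k}\lambda_k$ decrease in $k$. Hence a sub-block that is not unsafe at $b$ remains unclipped for $|\theta-b|<2^{-N}\lambda_N/2$. By Markov's inequality, $D_B\ge1/2$ throughout this interval with probability at least $1-2\epsilon$. Since $ES(B;\varepsilon-b)^2\le2^{N+1}A_N^2$ and $\tau_N\to\infty$, (8) gives, for large $N$,
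$$\mathbb P\big(|T(B;\varepsilon)-b|>C_\epsilon A_N2^{-N/2}\big)\le3\epsilon.\tag{13}$$

*From blocks to polynomials.* Choose $p+1$ intervals in $[x,x+h]$, called *regions*, whose lengths and mutual distances are at least $h/(2p+2)$. Let $P_0$ be the Taylor polynomial of $m$ at $x$, and let $\sigma\ge Lh^s$. Say that a block *fits* $(T,P)$ if $|T(B;Y-P)|\le2\sigma$. Suppose that some number $b'$ has the following property:

$(*)$ Each region contains a fitting block with $T(B;\varepsilon)\le b'+\sigma$, and one with $T(B;\varepsilon)\ge b'-\sigma$.

By monotonicity and equivariance, $P_0+b'-P$ is at least $-4\sigma$ somewhere in each region, and at most $4\sigma$ somewhere in it. So its absolute value is at most $4\sigma$ at a point of each region. Lagrange interpolation gives
$$|(P-m-b')^{(j)}(x)|\le C\sigma h^{-j},\qquad 0\le j\le p.\tag{14}$$
For $\vartheta_0$, we do the same at $x'$ with a second polynomial and the same $T$. The number $b'$ will be common to both points, and it cancels.

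*Part (ii).* Here $a(k)=o((\log k)^{-1/2})$, so we take $\nu=1/2$. Since $A_k\equiv A$, the statistic $T$ does not depend on the error law. Take $h=n^{-1/(2s+1)}$, $2^N\asymp nh$ and $\sigma=Ch^s$, and fix one block of level $N$ in each region. Choose any $P$ that all these blocks fit, or $P=0$ if there is none.

For small $\epsilon$ and large $C$, (13) shows that all the blocks have $|T(B;\varepsilon)-b|\le\sigma$ with probability at least $3/4$. On this event, they all fit $P_0+b$. The chosen polynomial then satisfies $(*)$ with $b'=b$, and (14) proves (ii).

*Part (iii).* Take $\nu<\min(\nu',1/2)$ and $3\epsilon=2^{-10}$. The scale sequence of Proposition 2 is now unknown. However, it has at most $C(1+\Lambda_n)$ raises before any level $N\le\log_2n$. This leaves at most $G_n=(2\log n)^{C(1+\Lambda_n)}$ candidates for $T$. We choose among them by voting.

Let $\mathcal B_0$ be the conjunction of seven bits. Let $\mathcal B_{i+1}$ be the majority of five copies of $\mathcal B_i$, applied to consecutive groups of bits. We feed $\mathcal B_i$ the indicators of one event, evaluated on $7\cdot5^i$ alternate blocks of level $N$. Call the event *low* if its probability is at most $1/2$, and *high* if it is at least $1-2^{-10}$. The output is *wrong* if it is 1 for a low event or 0 for a high event.

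Put $\bar\beta=a(2^N)$, which will tend to zero. We claim that the joint law of the errors in these blocks dominates a measure $\mathbb Q_i$ with two properties. Its mass is at least $1-6\bar\beta$. For every low or high event, it gives a wrong output measure at most $\frac1{10}(10/128)^{2^i}$.

For $i=0$, take the minimum of the joint law and the product of its seven marginals. For the induction step, first make the five groups independent. Regard a group as *regular* when it is drawn from the component $\mathbb Q_i$ of its law. Keep only the outcomes with at least four regular groups, which loses mass at most $10(6\bar\beta)^2\le2\bar\beta$. Then take the minimum with the true joint law, which loses at most $4\bar\beta$. A wrong majority now requires two regular groups with wrong outputs. There are ten pairs of groups, so the claim follows.

Take the smallest $i$ with $2^i\ge\log G_n$. Then $\mathcal B_i$ uses $R\le C\{(1+\Lambda_n)\log\log n\}^3$ blocks. Place $R$ alternate blocks in each region, with
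$$h=(Re^{2C\Lambda_n}/n)^{1/(2s+1)},\qquad 2^N\asymp nh/R,\qquad \sigma=C'h^s.$$
Choose any pair $(T,P)$ for which $\mathcal B_i$, applied to the indicators of fitting, returns 1 in every region. Take $P=0$ if there is no such pair.

Let $b_T$ be a median of $T(B;\varepsilon)$. For every candidate, the events $\{T(B;\varepsilon)>b_T\}$ and $\{T(B;\varepsilon)<b_T\}$ are low. For the candidate $T^*$ of Proposition 2, the event $\{|T^*(B;\varepsilon)-b|\le\sigma\}$ is high, by (13). By the claim and a union bound under $\mathbb Q_i$, none of these $2G_n+1$ events gives a wrong output in any region, with probability tending to one uniformly.

When this happens, $(T^*,P_0+b)$ is an admissible choice. Since $\mathcal B_i$ is monotone, every admissible pair satisfies $(*)$ with $b'=b_T$. Now (14) proves (iii). ∎

Corollary 1 follows by evaluating $\Lambda_n$.

### PROOF OF THEOREM 2.

We first establish two deterministic facts. For $B$ of level $N$ and any sequence $g$ on $B$,
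$$\frac{d}{d\theta}\mathcal H_B(y+\theta)=S(B;y+\theta),\qquad |\mathcal H_B(y+g)-\mathcal H_B(y+g_{\max B})|\le4\lambda_N\sum_t|g_{t+1}-g_t|.\tag{15}$$
If $B'$ and $B''$ are the halves of $B$, then
$$\mathcal H_B(y)=\min_\gamma\{\mathcal H_{B'}(y-\gamma)+\mathcal H_{B''}(y-\gamma)+\lambda_N|\gamma|\}.$$
Infimal convolution with $\lambda|\cdot|$ clips the derivative of a nonnegative differentiable convex function at $\pm\lambda$. The first identity follows by induction. For the second, write $g-g_{\max B}$ as a combination of indicators of initial segments of $B$, with coefficients $g_t-g_{t+1}$. Each segment is a union of at most one block per level, and $\sum_{k\le N}\lambda_k\le4\lambda_N$. These shifts can be absorbed into the $\gamma_I$.

Apply Proposition 2 with $a=\beta$, $\nu=1/2$ and $\epsilon=1/4$. By (4) and (9), $v_k(b)$ converges to a limit $v$. Since $\mu_k(b)$ is bounded, iterating (10) gives $\mu_N(b)=O(\tau_NN^{-1/2})$. As the level of $I$ grows, $ED_I(b)$ decreases to a limit $\kappa\ge3/4$. We claim that, for $B$ of level $N$,
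$$\sup_{|\theta-b|\le2^{-N/2}}E|D_B(\theta)-\kappa|\to0.\tag{16}$$

Fix $k$. For large $N$, $D_B(\theta)$ differs from the average of $D_I(\theta)$ over the level-$k$ sub-blocks by at most the proportion covered by higher blocks that are unsafe at $b$. By (3), the mean of this proportion tends to zero as $k\to\infty$, uniformly in $N$. A discontinuity of $D_I$ at $b$ requires $|W|$ to equal its threshold at a block that some point reaches without earlier clipping. This confines the errors to finitely many hyperplanes, which have probability zero by A6. Finally, the averages of $D_I(b)$ converge to their mean by the ergodic theorem. Letting $N\to\infty$ and then $k\to\infty$ proves (16).

Put $M=nh2^{-N}\asymp N^{1/4}$ and $Z_B=2^{-N/2}S(B;\varepsilon-b)$. For $z\in\mathbb R^{p+1}$, let
$$P_z=P_0+b+(nh)^{-1/2}z^t\mathbf p((\cdot-x)/h).$$
Then $Y_t-P_z(x_t)=\varepsilon_t-b+(nh)^{-1/2}c_z((x_t-x)/h)$, where, uniformly on $[-2,2]$,
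$$c_z(u)=\omega_nu^{p+1}-z^t\mathbf p(u)+o(1),\qquad \omega_n=\sqrt{nh^{2p+3}}\,\frac{m^{(p+1)}(x)}{(p+1)!}.$$
For fixed $z$, the derivative of $c_z$ is bounded on that interval. By (15), replacing $c_z$ on each block by $c_z(u_B)$ changes $\Psi$ by $O(\tau_NM^{-1/2})=o(1)$. Using (15), (8) and (16), we obtain
$$\Psi(P_z)-\sum_BK(u_B)\mathcal H_B(\varepsilon-b)=\frac1{\sqrt M}\sum_BK(u_B)c_z(u_B)Z_B+\frac{\kappa}{2M}\sum_BK(u_B)c_z(u_B)^2+o_P(1).$$
The points $u_B$ have spacing $(1+o(1))/(Mf(x))$. With $U_n=M^{-1/2}\sum_BK(u_B)\mathbf p(u_B)Z_B$, it follows that
$$\Psi(P_z)-\Psi(P_0+b)=-z^tU_n+\tfrac12\kappa f(x)\big(z^t\mathbf Sz-2\omega_nz^t\mathbf d\big)+o_P(1).\tag{17}$$

In each $Z_B$, replace the last clipped sum of level $\lfloor N/2\rfloor$ by zero. The change is $O(\tau_N2^{-N/4})$. The joint law of the resulting $O(M)$ variables is within $CM\beta(2^{\lfloor N/2\rfloor})=o(1)$ of the product of their laws. They are bounded by $A\tau_N=o(\sqrt M)$, their means are $o(M^{-1/2})$, and their variances tend to $v$. Lindeberg's theorem gives
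$$U_n\xrightarrow{\mathcal L}N_{p+1}(0,vf(x)\tilde{\mathbf S}).$$

The left side of (17) is convex in $z$. By the convexity lemma of Pollard (1991), the remainder tends to zero in probability uniformly on compact sets. Since $\mathbf S$ is positive definite, the minimizer satisfies
$$\sqrt{nh}\,\Delta_n=\omega_n\mathbf S^{-1}\mathbf d+\{\kappa f(x)\}^{-1}\mathbf S^{-1}U_n+o_P(1).$$
This proves the theorem, with $c_A=v/\kappa^2$. ∎

### PROOF OF COROLLARY 2.

By Theorem 2, $\hat\varepsilon-(\varepsilon-b)=O_P((nh)^{-1/2})$ uniformly on the blocks used. Replacing $\hat\varepsilon$ by $\varepsilon-b$ therefore changes $\hat v$ and $\hat\kappa$ by $O_P(\tau_NM^{-1/2})=o_P(1)$. After this replacement, $\hat\kappa\to\kappa$ in probability by (8) and (16). Under the independent approximation used for $U_n$, the average of the $Z_B^2$ has mean $v+o(1)$ and variance $O(\tau_N^4/M)=o(1)$. Hence $\hat v\to v$ in probability. ∎
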